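# Gradient Descent Trains Two-Layer Tanh Physics-Informed Neural Networks at Nearly Optimal Width: Analytic Solutions of Linear, Burgers and Allen–Cahn Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how wide a two-layer tanh physics-informed neural network (PINN) must be for plain gradient descent to train it. The number $D\ge2$ of input variables is fixed, and the solution is analytic near the closed domain.

For linear second-order PDEs and arbitrary collocation points, width $\log^D(1/\varepsilon)$, up to a power of $\log\log(1/\varepsilon)$, suffices to reach residual $\varepsilon$ with high probability. The hidden weights start Gaussian with standard deviation $\log\log(1/\varepsilon)$. The output weights start at zero or, if $D\ge3$, at the usual random scale. The exponent $D$ is necessary even to approximate all such solutions.

The same width suffices, without smallness of the data, for the viscous Burgers equation in one space dimension and the Allen–Cahn equation in at most three. Here the domain is a box, the points are random, the initial and boundary values are built into the model, and the output weights start at zero.

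Finally, consider the heat equation on a box with $n$ random points, equally dense in spacing inside and on the boundary. With hidden scale of order $\log n$, gradient descent at width $n\,\mathrm{polylog}\,n$ converges to a zero of the loss whose uniform error is at most $\exp(-n^c)$.

## 1. Introduction

A physics-informed neural network (Raissi et al., 2019) approximates the solution of

$$\mathcal Du=f\ \text{ in }Q\subset\mathbb R^D,\qquad \mathcal Bu=g\ \text{ on a part of }\partial Q \tag{1}$$

by a network $\phi(\cdot;\theta)$ trained to minimize

$$L(\theta)=\frac12\int|\mathcal D\phi-f|^2d\mu_1+\frac\nu2\int|\mathcal B\phi-g|^2d\mu_2 .\tag{2}$$

Usually $\mu_1$ and $\mu_2$ are empirical measures on $n$ collocation points in total.

Building on Du et al. (2019) and Luo and Yang (2020), Gao, Gu and Ng (2023) proved that gradient descent drives (2) to zero for linear equations and wide two-layer ReLU³ networks. Their width is polynomial in $n$ and $1/\lambda_0$, where $\lambda_0$ is the least eigenvalue of a limiting Gram matrix. They raise three further points.

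- They argue informally that a tiny $\lambda_0$ caused by nearby samples should be harmless when the PDE is smooth (their Remark 3.4).
- They expect the theory to cover polynomial nonlinearities (their Remarks 3.9 and 4.6).
- They leave open the optimal network size for convergence and generalization together (their Section 6).

Later Gram matrix analyses still require a power of $1/\lambda_0$ (Xu et al., 2024; Lyu, 2026). For tanh in fixed dimension, this is exponential in a power of $n$ (Remark 4.4). Zeng and Gu (2025) and Nießen and Müller (2025) avoid $\lambda_0$, at a width polynomial in the inverse accuracy. For semilinear elliptic equations with bounded nonlinearities, Sirignano, Spiliopoulos and Cohen (2026) prove convergence of a clipped gradient flow as width and time tend to infinity, without a rate.

Approximation theory suggests much smaller networks. Analytic functions admit errors exponentially small in a power of the width (Mhaskar, 1996; De Ryck et al., 2021). Spectral and optimal Sobolev rates are also known for frozen random features (Ming and Yu, 2026; Fu and Wang, 2026). These results do not describe the training of both layers, where a small motion of the hidden weights can destroy an exponentially accurate cancellation.

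### 1.1. The Contributions

We address the three points above for tanh networks, fixed $D\ge 2$ and analytic solutions. Put $N=\log(1/\varepsilon)$. The sizes below hold with high probability when the hidden weights have scale $\log N$ and the output weights start at zero. For linear equations with $D\ge3$, random output weights give the same sizes.

- **Linear equations.** For any collocation points, width $N^D(\log N)^C$ suffices for gradient flow and gradient descent to reach loss $\varepsilon^2$ (Theorems 3.3 and 4.1). With unmodified HeNormal or LecunNormal initialization, width $N^{C\log N}$ suffices.
- **Nonlinear equations.** Width $N^D(\log N)^C$ and $N^C$ random points give solution error $O(\varepsilon)$ for a class of stable semilinear parabolic equations on boxes, with the initial and boundary values built into the model. The class includes viscous Burgers and Allen–Cahn in the dimensions stated above (Theorem 3.6 and Corollary 4.5).
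- **Exact global optima.** For nondegenerate linear equations, gradient descent converges to zero loss at a width polynomial in $n$ and in the *logarithm* of the inverse sample separation (Theorem 4.3). For the heat equation on a box with suitably allocated random samples, width $n(\log n)^C$ suffices, and the optimum found has uniform error at most $\exp(-n^c)$ (Theorem 5.1).
- **Optimality.** Over the analytic class, no choice of weights achieves error $\varepsilon$ below width $cN^D/\log N$, or zero loss below width $n/(D+2)$ (Theorem 5.2).

Unlike Gao, Gu and Ng, we never show that a Gram matrix stays near its initial value. We show instead that the hidden layer keeps its approximation power throughout a ball whose radius is far larger than $\varepsilon$. We then show that the training path is too short to leave this ball.

Several ideas are borrowed. Testing neurons against a functional goes back to Cybenko (1989), and Fourier inversion in the bias is also used by Fu and Wang (2026). Counting useful neurons follows the small-ball method of Koltchinskii and Mendelson (2015). Comparison with a reference predictor gives polylogarithmic width for classification with a margin in Ji and Telgarsky (2020). Path lengths governed by the square root of a logarithm appear, for quadratics, in Gupta et al. (2021). Solvability of the linearized PDE is also the key hypothesis of Sirignano et al. (2026).

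Section 2 fixes the setting. Sections 3 and 4 treat gradient flow and gradient descent. Section 5 gives the solution error and the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

Let $Q\subset\mathbb R^D$ be bounded, open and nonempty, and let $K=\overline Q$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The network is

$$\phi(x;\theta)=\sum_{j=1}^m a_j\sigma_{w_j}(x),\qquad \sigma_w(x)=\tanh(\omega\cdot x+b),\quad w=(\omega,b)\in\mathbb R^{D+1},$$

with $\theta=(w_1,\dots,w_m,a)$. We use tanh because a ReLU³ network is a cubic spline on each line, and so cannot be exponentially accurate in general. The parameters are initialized independently by

$$w_j(0)\sim\mathcal N(0,s^2I),\qquad a_j(0)\sim\mathcal N(0,\alpha^2/m).\tag{3}$$

All of them are trained, either by the flow $\dot\theta=-\nabla L(\theta)$ or by

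$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t).\tag{4}$$

Fix $\rho\in(0,1]$ and put $\Omega_\delta=\{x+iy:\operatorname{dist}(x,K)<\rho,\ |y|<\delta\}$. Let $\mathcal A$ be the space of bounded holomorphic functions on $\Omega_\rho$ that are real at real points, with the supremum norm. Every function analytic near $K$ lies in $\mathcal A$ for some $\rho$. **We assume throughout that the PDE has a solution $u\in\mathcal A$.**

Except in Sections 3.1 and 4.1, $\mathcal D$ and $\mathcal B$ are linear operators of order at most two with bounded real Borel coefficients. The probability measures $\mu_1,\mu_2$ are arbitrary. Put $Av=(\mathcal Dv,\mathcal Bv)$, with values in $H=L^2(\mu_1)\oplus L^2(\nu\mu_2)$. Then

$$L=\tfrac12\|r\|^2,\qquad r=A(\phi-u).$$

We use the notation and ranges

$$N=\log(1/\varepsilon),\qquad \ell=\log N,\qquad (D+1)^{-1/2}\le s\le\ell,\qquad 0\le\alpha\le2 .$$

Constants $c,C>0$ may change between occurrences. They depend only on $D,K,\rho,\nu$, the coefficient bounds and an upper bound on $\|u\|_{\mathcal A}$. In the nonlinear case they depend on the equation, $u$ and $g$. The accuracy $\varepsilon$ is always assumed smaller than such a constant.

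For a sufficiently large $C_0=C_0(D,K,\rho)$, our **width condition** is

$$m_*:=m\,\ell^{-C_0}e^{-C_0\ell^2/s^2}\ \ge\ \ell\,(N^D+\alpha^2N^3),\qquad m\le e^{\ell^3}.\tag{5}$$

The upper bound only shortens the estimates, since a wider network satisfies (5) with a smaller $\varepsilon$.

*Table 1. Widths that satisfy (5).*

| Initialization | Width |
|---|---|
| $s=\ell$, with $\alpha=0$ or $D\ge3$ | $N^D\ell^C$ |
| $s=\ell$, $\alpha>0$, $D=2$ | $N^3\ell^C$ |
| HeNormal ($s^2=\frac2{D+1}$, $\alpha^2=2$) or LecunNormal ($s^2=\frac1{D+1}$, $\alpha=1$) | $N^{C\log N}$ |

We will show that training stays in the ball

$$\mathfrak B=\{\theta:|\theta-\theta(0)|\le R\},\qquad R=3+4\alpha\sqrt N .$$

By (5), $R\le\sqrt{m_*}/N$.

## 3. Continuous Time Analysis

A *test functional* is a map $T(v)=\sum_{|\gamma|\le2}\int\partial^\gamma v\,d\tau_\gamma$, where the $\tau_\gamma$ are finite real measures on $K$. We write $\|T\|=\sum_\gamma|\tau_\gamma|(K)$. The following result, proved in Appendix B.1, replaces positive definiteness of the Gram matrix.

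**Proposition 3.1.** *Assume (5). With probability at least $1-N^{-2}$ over (3), we have $|a(0)|\le2\alpha$, $\max_j|w_j(0)|\le\ell^3$, and*

$$|T(v)|\le\|v\|_{\mathcal A}\Big[\Big(\frac1{m_*}\sum_{j=1}^mT(\sigma_{w_j})^2\Big)^{1/2}+\varepsilon^{3/2}\|T\|\Big]\tag{6}$$

*simultaneously for all $\theta\in\mathfrak B$, all test functionals $T$ and all $v\in\mathcal A$.*

We work on this event from now on. On $\mathfrak B$ we have $|a|\le10\sqrt N$ and $|w_j|\le10\sqrt N$. Consequently:

- $\phi$ and its first two $x$-derivatives are holomorphic and bounded by $m^C$ within complex distance $N^{-3/5}$ of $K$;
- $L$, $\nabla L$ and $\nabla^2L$ are bounded by $m^C$.

Also, $m^C\le\varepsilon^{-1/4}$ by (5).

**Lemma 3.2.** *Let $\beta=C/\sqrt{m_*}$ with $C$ large enough. Every $\theta\in\mathfrak B$ with $\varepsilon^2\le L(\theta)\le L(\theta(0))$ satisfies*

$$L\le\langle a,\nabla_aL\rangle+\beta\,|\nabla_aL|.\tag{7}$$

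*Proof.* Put $T(v)=\langle r,Av\rangle$. Then $\|T\|\le C\|r\|$, $T(\sigma_{w_j})=\partial L/\partial a_j$ and $T(\phi)=\langle a,\nabla_aL\rangle$. By (6),

$$2L=T(\phi)-T(u)\le\langle a,\nabla_aL\rangle+\beta|\nabla_aL|+C\varepsilon^{3/2}\|r\|.$$

The last term is at most $L$, since $\|r\|\ge\varepsilon$. ∎

Note that $\beta N\le C/\sqrt\ell$, which tends to zero with $\varepsilon$.

**Theorem 3.3.** *Let the equation be linear with a solution $u\in\mathcal A$, and assume (5). With probability at least $1-1/N$, the gradient flow satisfies $L(\theta(t))\le\varepsilon^2$ for all $t\ge9\varepsilon^{-2}$. It stays in $\mathfrak B$ until the loss first reaches $\varepsilon^2$.*

*Proof.* The flow exists globally, because $|\theta(t)-\theta(0)|^2\le tL(\theta(0))$. Consider a time $t$ before which it has neither left $\mathfrak B$ nor reached loss $\varepsilon^2$. Let $S=\int_0^t|\dot\theta|$ be the path length. By (7), $\frac{d}{dt}\frac12|a|^2\le-L+\beta|\dot\theta|$, so

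$$\int_0^tL\le2\alpha^2+\beta S.$$

Since $|\dot\theta|^2=-\dot L$, the Cauchy–Schwarz inequality gives

$$S^2\le\int_0^tL\cdot\int_0^t\frac{-\dot L}{L}\le(2\alpha^2+\beta S)\cdot3N .$$

Hence $S\le3\beta N+\alpha\sqrt{6N}\le R-2$, and the flow cannot leave $\mathfrak B$ first. Moreover, $t\varepsilon^2\le2\alpha^2+\beta S<9$. The loss is nonincreasing, which completes the proof. ∎

### 3.1. Generalization to Nonlinear PDEs

Let $Q=(0,T_0)\times\Gamma$, where $\Gamma\subset\mathbb R^d$ is a box and $D=d+1$. Let $\mathcal P=\partial_{x_0}-c_0\Delta$ with $c_0>0$. Consider

$$\mathcal Pu+\Psi(u)=f\ \text{ in }Q,\qquad u=g\ \text{ on the parabolic boundary},\tag{8}$$

where $\Psi(u)$ is a polynomial in $u$ and its spatial gradient. We assume $u\in\mathcal A$, and that the boundary data are given through an extension $g\in\mathcal A$.

Let $\kappa$ be the product of the affine functions that define the $2d+1$ faces of the parabolic boundary. As in Lagaris et al. (1998), we build the data into the model:

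$$U=g+\kappa\phi,\qquad L=\frac12\int|\mathcal PU+\Psi(U)-f|^2d\mu .\tag{9}$$

The function $v_*=(u-g)/\kappa$ is analytic near $K$. We decrease $\rho$ so that $v_*\in\mathcal A$. Let

$$X=\{E\in L^2(0,T_0;H^2\cap H_0^1)\cap H^1(0,T_0;L^2):E(0)=0\},$$

so that $\mathcal P:X\to L^2(Q)$ is an isomorphism.

**Assumption 3.4.**

1. $X$ embeds compactly in a Banach space $Y\supset C^1(K)$ of functions on $Q$, and $\Psi:Y\to L^2(Q)$ is a continuous polynomial map.
2. For every $U\in u+X$, the operator $\mathcal J_U=\mathcal P+\Psi'(U)$ is injective on $X$.
3. For every $r_1$ there is a $C$ such that $\|E\|_X\le C\|r\|_{L^2}$ whenever $E\in X$ is smooth and $r=\mathcal PE+\Psi(u+E)-\Psi(u)$ has $\|r\|_{L^2}\le r_1$.

**Lemma 3.5.** *Assumption 3.4 holds for $\Psi(u)=u\,\partial_{x_1}u$ with $d=1$, and for $\Psi(u)=u^3-u$ with $d\le3$. This is true for all $c_0,T_0>0$ and all $u\in\mathcal A$.*

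**Theorem 3.6.** *Consider (8)–(9) under Assumption 3.4 and (5), with $\alpha=0$. Let $\mu$ be the uniform measure on $Q$, or the empirical measure of at least $N^C$ independent uniform points. With probability at least $1-1/N$, the conclusions of Lemma 3.2 and Theorem 3.3 hold. At the first time with $L\le\varepsilon^2$,*

$$\|U-u\|_X\le C\varepsilon .$$

The proofs are in Appendices B.2 and B.3. Far from the solution, the reference function in Lemma 3.2 has to depend on the current state. Compactness shows that finitely many analytic reference functions suffice, and (6) handles all of them at once.

## 4. Discrete Time Analysis

We now consider (4) with a constant step $0<\eta\le m^{-C}$, and write $L_t=L(\theta_t)$. The proofs for this section are in Appendix C.

**Theorem 4.1.** *Let the equation be linear with a solution $u\in\mathcal A$, and assume (5). With probability at least $1-1/N$, the first index $\tau$ with $L_\tau\le\varepsilon^2$ satisfies*

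$$\tau\le\frac9{\eta\varepsilon^2},\qquad\sum_{t<\tau}|\theta_{t+1}-\theta_t|\le R-2 .$$

To reach exactly zero loss, let $\mu_1,\mu_2$ be empirical measures on $n$ distinct points in total. Assume that the operator imposed at each point is *nondegenerate*: it has a coefficient of modulus at least a fixed $c>0$ there. Let $h_0\le1/2$ be a lower bound on the distance between samples. Choose $h\in[h_0,1]$ and $k_0$ so that each open ball of radius $h$ centered at a sample contains at most $k_0$ samples. We require

$$N\ge C\,k_0\,h^{-1}\log(1/h_0).\tag{10}$$

**Lemma 4.2.** *Under these assumptions, for each $r\in H$ there is a $v\in\mathcal A$ with $\|Av-r\|\le\frac12\|r\|$ and $\|v\|_{\mathcal A}\le\varepsilon^{-1/2}\|r\|$.*

**Theorem 4.3.** *Let the equation be linear with a solution $u\in\mathcal A$, let the samples be as above, and assume (5) and (10). With probability at least $1-1/N$, gradient descent converges to some $\theta_\infty\in\mathfrak B$ with $L(\theta_\infty)=0$, and*

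$$L_t\le(1-\eta e^{-N})^tL_0\qquad\text{for all }t\ge0 .$$

One may always take $h=1$ and $k_0=n$. For $s=\ell$, the width is then polynomial in $n\log(1/h_0)$. For HeNormal and LecunNormal it is quasi-polynomial in this quantity.

**Remark 4.4.** For fixed $s$, the limiting tanh Gram matrix has $\lambda_0\le C\exp(-cn^{2/(3D)})$ for every sample set. To see this, note that all features with $|w|\le\sqrt k$ are within $Ce^{-ck}$, in piecewise $C^2$, of one space of piecewise Taylor polynomials of dimension $Ck^{3D/2}$. The other weights contribute a Gaussian tail $Ce^{-ck}$. If $n$ exceeds this dimension, some unit residual annihilates the space, which gives the bound. Thus any width condition of the form $m\ge\lambda_0^{-c}$ is exponential in a power of $n$. In Theorem 4.3, the poor conditioning is paid for in training time instead.

### 4.1. Generalization to Nonlinear PDEs

The proof of Theorem 4.1 uses only (7), the bound on $|a(0)|$, and the bounds $m^C$ on $L$ and its derivatives. All of these hold for (9).

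**Corollary 4.5.** *Under the hypotheses of Theorem 3.6, with probability at least $1-1/N$, gradient descent reaches $L\le\varepsilon^2$ within $9/(\eta\varepsilon^2)$ steps. The first such iterate satisfies $\|U-u\|_X\le C\varepsilon$.*

## 5. Solution Error and Optimal Size

We return to the model problem of Gao, Gu and Ng, the heat equation with a Dirichlet penalty, posed here on a box. Thus $\mathcal D=\mathcal P$, $\mathcal B$ is the identity on the parabolic boundary, and the loss is (2). Draw $n_1$ independent uniform points in $Q$ and $n'$ on each face of the parabolic boundary. Let $n$ be the total number of points. The proofs are in Appendix D.

**Theorem 5.1.** *Assume $u\in\mathcal A$ and (5). Each of the following holds with probability at least $1-1/N$.*

1. *If $n_1,n'\ge N^C$, the first iterate with $L\le\varepsilon^2$ satisfies $\sup_K|\phi-u|\le N^C\varepsilon$.*
2. *Let $n_1$ be large, $n'=\lceil n_1^{d/D}\rceil$ and $N=n_1^{1/D}\log^3n_1$. Then gradient descent converges to a zero $\theta_\infty$ of $L$, and*
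$$\sup_K|\phi(\cdot;\theta_\infty)-u|\le\exp(-n^c).$$

In part 2, width $n(\log n)^C$ satisfies (5) when $s=\ell$ and either $\alpha=0$ or $D\ge3$. The next result shows that the sizes in both parts are nearly optimal.

**Theorem 5.2.** *Allow arbitrary real weights.*

1. *Fix a cube $Q_0\subset Q$. If each $u$ with $\|u\|_{\mathcal A}\le1$ is within $\varepsilon$ in $L^1(Q_0)$ of some network of width $m$, then $m\ge cN^D/\ell$, where $c$ also depends on $Q_0$.*
2. *Fix $n$ distinct samples with nondegenerate operators. If zero loss is attainable at width $m$ for each solution with $\|u\|_{\mathcal A}\le1$, then $m\ge n/(D+2)$.*

## 6. Conclusion

For the analytic problems considered here, and a slowly growing initialization scale, gradient descent needs almost no more neurons than approximation or interpolation already requires.

The results concern size, and they are asymptotic. The iteration bound is polynomial in $1/\varepsilon$, the linear rate in Theorem 4.3 is very slow, and the constants depend on the dimension. For nonlinear equations we prove exponential accuracy, but not exactly zero loss. Other open cases include deep networks, nonanalytic solutions, nonlinear equations with penalized boundary data, and the optimal width at a fixed initialization scale.

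## References

Anthony, M. and Shawe-Taylor, J. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.

Bartlett, P. L. and Williamson, R. C. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation*, 8, 1996.

Cybenko, G. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2, 1989.

De Ryck, T., Lanthaler, S., and Mishra, S. On the approximation of functions by tanh neural networks. *Neural Networks*, 143, 2021.

Du, S. S., Zhai, X., Poczos, B., and Singh, A. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

Fu, Z. and Wang, Y. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797, 2026.

Gao, Y., Gu, Y., and Ng, M. K. Gradient descent finds the global optima of two-layer physics-informed neural networks. *ICML*, 2023.

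Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Gupta, C., Balakrishnan, S., and Ramdas, A. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

Ji, Z. and Telgarsky, M. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

Koltchinskii, V. and Mendelson, S. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

Lagaris, I. E., Likas, A., and Fotiadis, D. I. Artificial neural networks for solving ordinary and partial differential equations. *IEEE Transactions on Neural Networks*, 9, 1998.

Luo, T. and Yang, H. Two-layer neural networks for partial differential equations: Optimization and generalization theory. arXiv:2006.15733, 2020.

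Lyu, Z. Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357, 2026.

Mhaskar, H. N. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8, 1996.

Ming, P. and Yu, H. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.

Nießen, J. and Müller, J. Non-asymptotic analysis of projected gradient descent for physics-informed neural networks. arXiv:2505.07311, 2025.

Raissi, M., Perdikaris, P., and Karniadakis, G. E. Physics-informed neural networks. *Journal of Computational Physics*, 378, 2019.

Sirignano, J., Spiliopoulos, K., and Cohen, S. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726, 2026.

Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

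Xu, X., Du, T., Kong, W., Shan, B., Li, Y., and Huang, Z. Convergence analysis of natural gradient descent for over-parameterized physics-informed neural networks. arXiv:2408.00573, 2024.

Zeng, Z. and Gu, Y. Optimization and generalization analysis for two-layer physics-informed neural networks without over-parametrization. arXiv:2507.16380, 2025.

## A. Some Preparatory Works

### A.1. Two Cited Results

**Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). Any $k\ge q$ real polynomials of degree at most $k'$ in $q$ variables take at most $(8ek'k/q)^q$ sign vectors in $\{-1,0,1\}^k$.

**Relative deviations** (Anthony and Shawe-Taylor, 1993). Let $P_m$ be the empirical measure of $m$ independent draws from $P$. Suppose a class of sets cuts out at most $\Pi$ subsets of any $2m$ points. Then, with probability at least $1-4\Pi e^{-mt^2/4}$, all its members satisfy $P(S)-P_m(S)\le t\sqrt{P(S)}$.

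### A.2. Holomorphic Functions at Random Real Points

**Lemma A.1.** *Let $F$ be holomorphic on $\{|z|_\infty<8\}\subset\mathbb C^{D+1}$, with $|F|\le1$ and $|F(0)|=e^{-\Lambda}$. Let $Z$ be uniform on $[-1,1]^{D+1}$, and let $0<\vartheta\le1/2$. There is a $C_1=C_1(D)$ such that*

$$\mathbb E\log\frac1{|F(Z)|}\le C_1\Lambda,\qquad \mathbb E\log\frac{\sup_{|v|_\infty\le\vartheta}|F(Z+v)|}{|F(Z)|}\le C_1\Lambda\,\vartheta\log\frac1\vartheta ,$$

*where the supremum is over complex $v$.*

*Proof.* First let $V\le0$ be subharmonic on the disc $|z|<7$, with $V(0)>-\infty$. On $|z|<6$, the Riesz decomposition writes $-V$ as the Green potential of a measure $\mu$ plus a nonnegative harmonic function. Evaluating at $0$ gives $\mu(|\zeta|\le4)\le C|V(0)|$.

Remove the potential of this part of $\mu$. What remains of $-V$ is nonnegative and harmonic on $|z|<4$, and at most $|V(0)|$ at the origin. By Harnack's inequality,

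$$V(z)=\int_{|\zeta|\le4}\log|z-\zeta|\,d\mu(\zeta)+V_1(z),\qquad\|V_1\|_{C^1(|z|\le2)}\le C|V(0)|.$$

Since $\int_{-1}^1\log(1+\vartheta/|t-\zeta|)\,dt\le C\vartheta\log(1/\vartheta)$, we obtain

$$\int_{-1}^1|V|\le C|V(0)|,\qquad\int_{-1}^1\Big(\sup_{|v|\le\vartheta}V(t+v)-V(t)\Big)dt\le C|V(0)|\,\vartheta\log\frac1\vartheta.\tag{11}$$

Apply the first inequality to $\log|F|$, one coordinate at a time. This proves the first claim, and also its version with any one coordinate of $Z$ set to zero.

Next, let $W_j(z)$ be the supremum of $\log|F(z+v)|$ over $|v|_\infty\le\vartheta$ with $v$ supported on the first $j$ coordinates. It is plurisubharmonic on $|z|_\infty<7$, and $\log|F|\le W_j\le0$. Apply the second inequality in (11) to $W_{j-1}$ in coordinate $j$, and average over the other coordinates. This gives $\mathbb E(W_j-W_{j-1})(Z)\le C\Lambda\vartheta\log(1/\vartheta)$. Summing over $j$ finishes the proof. ∎

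### A.3. A Sampling Inequality

**Lemma A.2.** *Let $B\subset K$ be a fixed box of dimension $D'\ge1$, with uniform probability measure $\lambda$. Let $1\le k\le6N$ be an integer. Let $\mu$ be the empirical measure of at least $\ell^2(N^{2/3}k^{D+2})^{D'}$ independent draws from $\lambda$.*

*With probability at least $1-N^{-2}$, the following holds for every $v$ that is holomorphic and bounded by $M$ within complex distance $N^{-3/5}$ of $B$. With $e_k=M2^{-k}$ and $L^2$ norms,*

$$\|v\|_\mu\le2\|v\|_\lambda+3e_k,\qquad\|v\|_\lambda\le2\|v\|_\mu+3e_k,\qquad\sup_B|v|\le N^{2D}(\|v\|_\mu+e_k).$$

*Proof.* Divide $B$ into congruent cells of side comparable to $N^{-2/3}$. On each cell, the Taylor polynomial $P$ of degree $k$ at the center is within $e_k$ of $v$.

Let $\bar P$ be the root mean square of $P$ on the cell. The Legendre expansion gives $\sup|P|\le(k+1)^D\bar P$. Markov's polynomial inequality then gives $|\nabla P|\le CN^{2/3}k^{D+2}\bar P$. Subdivide the cell into congruent small boxes of side comparable to $cN^{-2/3}k^{-D-2}$, so that $P$ oscillates by at most $\bar P/100$ on each.

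There are at most $N^C$ small boxes, and each expects at least $c\ell^2$ samples. By Chernoff's bound, with the stated probability each has $\mu$-mass within ten percent of its $\lambda$-mass. Comparison with a piecewise constant function then shows that the two norms of the piecewise polynomial are within a factor of two. The three claims follow from this, the bound on $\sup|P|$, and $|v-P|\le e_k$. ∎

If $M\le m^C$ and $k=\lceil5N\rceil$, then $3e_k\le\varepsilon^3$ and $N^C$ samples suffice.

## B. Technical Proofs for Section 3

### B.1. Some Useful Lemmas and Proof of Proposition 3.1

Normalize $\|T\|=1$, and define

$$F(w)=T(\sigma_w),\qquad\widehat T(\xi)=T(e^{i\xi\cdot x}),\qquad M(\delta)=\sup_{\xi\in\mathbb R^D}|\widehat T(\xi)|e^{-\delta|\xi|}.$$

Note that $|\widehat T(\xi)|\le(1+|\xi|)^2$. Put $\delta_0=\rho/(24\sqrt D\,\ell)$ and $M_0=M(\delta_0)$.

The first lemma bounds $T(v)$ by $M$. The second finds one neuron that detects $M$. The third finds many such neurons, all of which tolerate a perturbation.

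**Lemma B.1.** *Let $0<\delta'<\delta\le2\delta_0$ with $\delta-\delta'\ge\ell^{-3}$. If $v$ is holomorphic on $\Omega_\delta$ with $|v|\le1$, then $|T(v)|\le\ell^C(M(\delta')+\varepsilon^3)$.*

*Proof.* Let $\psi(t)$ be the multiple of $\exp(-\cosh(t/(2\delta_0)))$ with integral one. Define the entire function

$$\chi(z)=\int_{\operatorname{dist}(x,K)\le\rho/3}\ \prod_{j=1}^D\psi(z_j-x_j)\,dx .$$

For $|y|\le1$ we have $|\exp(-\cosh(t+iy))|\le\exp(-\frac12\cosh t)$. By Cauchy's theorem, the integral over all of $\mathbb R^D$ equals one when $|\operatorname{Im}z|\le2\delta_0$. Two points at distance at least $\rho/6$ differ in some coordinate by at least $2\ell\cdot2\delta_0$. Hence, for $|\operatorname{Im}z|\le2\delta_0$:

- $|\chi|\le C$ everywhere;
- $|1-\chi|\le Ce^{-N^2/4}\le\varepsilon^3$ if $\operatorname{dist}(\operatorname{Re}z,K)\le\rho/6$;
- $|\chi|\le\varepsilon^3$ if $\operatorname{dist}(\operatorname{Re}z,K)\ge\rho/2$.

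Fix a smooth $\chi_0$ on $\mathbb R^D$ that equals one within distance $2\rho/3$ of $K$ and vanishes beyond distance $5\rho/6$. Put $v_1=\chi_0\chi v$. Cauchy's estimates give $|T(v-v_1)|\le\ell^C\varepsilon^3$.

For $\xi\ne0$, let $\hat\xi=\xi/|\xi|$ and $\delta''=(\delta+\delta')/2$. For $0\le t\le\delta''$ put

$$I(t)=e^{-t|\xi|}\int\chi_0(x)\,(\chi v)(x-it\hat\xi)\,e^{-i\xi\cdot x}dx .$$

Then $I(0)=\widehat{v_1}(\xi)$ and $|I(\delta'')|\le Ce^{-\delta''|\xi|}$. Holomorphy and one integration by parts give

$$I'(t)=ie^{-t|\xi|}\int(\hat\xi\cdot\nabla\chi_0)(x)\,(\chi v)(x-it\hat\xi)\,e^{-i\xi\cdot x}dx .$$

On the support of $\nabla\chi_0$, the derivatives of $(\chi v)(\cdot-it\hat\xi)$ up to order $D+3$ are at most $\ell^C\varepsilon^3$. Further integrations by parts therefore yield

$$|\widehat{v_1}(\xi)|\le Ce^{-\delta''|\xi|}+\ell^C\varepsilon^3(1+|\xi|)^{-D-3}.$$

Insert this in $T(v_1)=(2\pi)^{-D}\int\widehat{v_1}\,\widehat T$. Use $|\widehat T|\le M(\delta')e^{\delta'|\xi|}$ for the first term and $|\widehat T|\le(1+|\xi|)^2$ for the second. ∎

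**Lemma B.2.** *For each $\delta\in[\delta_0/2,\delta_0]$ there is a real $w=(\omega,b)$ with $|\omega|=\pi/(2\delta)$ and $|b|\le C\ell$ such that $M(\delta)\le C\ell\,(|F(w)|+\varepsilon^3)$.*

*Proof.* Fix $\omega$ of this length and write $F_\omega(b)=F(\omega,b)$. The Fourier transform of $\operatorname{sech}^2$ gives

$$\frac{\pi t}{\sinh(\pi t/2)}\widehat T(t\omega)=\int F_\omega'(b)e^{-itb}db=2T(1)+it\int\big(F_\omega(b)-T(1)\operatorname{sgn}b\big)e^{-itb}db .$$

For $t\ge0$ we have $\delta|t\omega|=\pi t/2$. Therefore

$$|\widehat T(t\omega)|e^{-\delta|t\omega|}\le C\big(|T(1)|+\|F_\omega-T(1)\operatorname{sgn}\|_{L^1(\mathbb R)}\big).\tag{12}$$

It remains to control large biases by moderate ones. Put $b_0=1+|\omega|\max_K|x|$, $k=\lceil4N\rceil$ and $b_1=b_0+\log(2k)\le C\ell$. Let

$$J_\omega=\max_{|b|\le b_1}|F_\omega(b)|+\varepsilon^3.$$

For $b\ge b_0$, put $q=e^{-2(b-b_0)}$. Then

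$$F_\omega(b)=G(q):=T\Big(\frac{1-qe^{-2(\omega\cdot x+b_0)}}{1+qe^{-2(\omega\cdot x+b_0)}}\Big).$$

The function $G$ is holomorphic and bounded by $C\ell^2$ on $|q|\le e$, and $G(0)=T(1)$. Its Taylor polynomial $P$ of degree $k$ is therefore within $\varepsilon^3$ of $G$ in $C^1[0,1]$.

Markov's polynomial inequality gives $\|P'\|_{[0,1]}\le2k^2\|P\|_{[0,1]}$. With $q_0=1/(4k^2)$, which corresponds to $b=b_1$, it follows that

$$\|P\|_{[0,1]}\le2\|P\|_{[q_0,1]}\le2J_\omega.$$

Hence $|T(1)|\le CJ_\omega$ and $|G(q)-G(0)|\le Ck^2qJ_\omega$. Consequently,

$$\int_{b_1}^\infty|F_\omega-T(1)|\,db=\int_0^{q_0}|G(q)-G(0)|\frac{dq}{2q}\le CJ_\omega .$$

The negative tail is handled in the same way, so the right side of (12) is at most $C\ell J_\omega$. Maximize over $t$ and $\omega$. ∎

**Lemma B.3.** *Suppose $M_0\ge\varepsilon^2$, and put $\varrho=1/(N\ell^3)$. There are constants $C_2,C_3$ such that, with probability at least $p=\ell^{-C}e^{-C\ell^2/s^2}$, a vector $w\sim\mathcal N(0,s^2I)$ satisfies*

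$$|w|\le C_2\ell,\qquad|F(w)|\ge\ell^{-C_3}M_0,\qquad\sup_{v\in\mathbb C^{D+1},\,|v|_\infty\le\varrho}|F(w+v)|\le2|F(w)|.\tag{13}$$

*Proof.* We first choose a scale at which $M$ grows slowly. Let $J=\lceil C\ell\rceil$, and for $0\le j\le J$ put

$$\delta_j=\delta_0\Big(1-\frac j{2J}\Big),\qquad G_j=1+\log\frac{M(\delta_j)}{M_0}.$$

The sequence $G_j$ is nondecreasing and $G_0=1$. Also $G_J\le3N$, because $M(\delta_0/2)\le C\ell^2$. Choose the constant in $J$ so that $(1+1/(4C_1))^J>3N$. Then some $j<J$ satisfies

$$G_{j+1}-G_j\le G_j/(4C_1).\tag{14}$$

Lemma B.2 at $\delta_j$ gives $w_*=(\omega_*,b_*)$ with $|F(w_*)|\ge M(\delta_j)/(C\ell)$.

Put $\delta=(\delta_j+\delta_{j+1})/2$, so that $|\omega_*|\delta\le\frac\pi2(1-\frac1{4J})$. Let $\lambda=c/\ell$ with $c$ small. For complex $w$ with $|w-w_*|_\infty<8\lambda$ and for $z\in\Omega_\delta$,

$$|\operatorname{Im}(\omega\cdot z+b)|\le\frac\pi2-\frac{\pi}{16J}.$$

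Thus $|\sigma_w|\le C\ell$ on $\Omega_\delta$. By Lemma B.1, $|F|\le\overline M:=\ell^CM(\delta_{j+1})$ on this polydisc.

Apply Lemma A.1 to $F(w_*+\lambda z)/\overline M$. By (14),

$$\Lambda\le G_j/(4C_1)+C\log\ell .$$

By Markov's probability inequality, on at least three quarters of the real cube $|w-w_*|_\infty\le\lambda$,

$$\log|F(w)|\ge\log\overline M-4C_1\Lambda\ge\log M(\delta_j)-G_j-C\log\ell=\log M_0-1-C\log\ell .$$

Now take $\vartheta=\varrho/\lambda$. Since $\Lambda\le CN$, the second expectation in Lemma A.1 is at most $C/\ell$. The last condition in (13) therefore also holds on three quarters of the cube.

So (13) holds on half of the cube, which lies in a ball $|w|\le C_2\ell$. The lower bound for the Gaussian density on that ball gives $p$. ∎

**Proof of Proposition 3.1.** The bounds on $a(0)$ and $w_j(0)$ fail with probability at most $e^{-cm}+Cme^{-\ell^4/4}$. It remains to make Lemma B.3 uniform in $T$.

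*Step 1: reduction to finite dimension.* Consider complex $w$ within $|\cdot|_\infty$-distance $\varrho$ of the real ball $|w|\le C_2\ell$. For these $w$, the function $\sigma_w$ is holomorphic and uniformly bounded within distance $c/\ell$ of $K$.

Partition $K$ into at most $C\ell^D$ Borel sets of diameter at most $c/(10\ell)$, and choose a point $x_i$ in each. On each set, replace $\sigma_w$ by its Taylor polynomial of degree $\lceil4N\rceil$ at $x_i$. The $C^2$ error is at most $\varepsilon^3$.

Splitting the measures $\tau_\gamma$ along the partition gives $|F-\widetilde F|\le\varepsilon^3$ for these $w$. Here $\widetilde F$ lies in the real span $\mathcal V$ of the functions $w\mapsto\partial_x^\gamma\sigma_w(x_i)$, $|\gamma|\le\lceil4N\rceil$. There are $q\le C(N\ell)^D$ such functions, and they do not depend on $T$.

*Step 2: counting neurons.* For $\Phi\in\mathcal V$, let $S(\Phi)$ be the set of real $w$ with $|w|\le C_2\ell$ such that

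$$\Phi(w)^2\ge1,\qquad\operatorname*{mean}_{|v_1|=\dots=|v_{D+1}|=\varrho}|\Phi(w+v)|^2\le9\,\Phi(w)^2 .$$

Both conditions are quadratic in the coefficients of $\Phi$. By the sign pattern bound, these sets cut out at most $(64em/q)^q$ subsets of $2m$ points.

Apply the relative deviation bound with $t=\sqrt p/2$. It shows that every $S(\Phi)$ of Gaussian probability at least $p$ contains at least $mp/2$ initial neurons, except with probability

$$4(64em/q)^qe^{-mp/16}\le\varepsilon .$$

The last inequality uses $\log m\le\ell^3$ and $mp\ge N^D\ell^{D+4}$, which follow from (5) when $C_0$ is large. The total failure probability is below $N^{-2}$.

*Step 3: moving the neurons.* If $M_0<\varepsilon^2$, Lemma B.1 gives $|T(v)|\le\varepsilon^{3/2}\|v\|_{\mathcal A}$, and (6) holds.

Otherwise put $\Phi=2\ell^{C_3}\widetilde F/M_0$. The set (13) is contained in $S(\Phi)$, so $S(\Phi)$ contains at least $mp/2$ initial neurons. For $w\in S(\Phi)$, Cauchy's formula gives

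$$|\Phi(w+v)|\le3\cdot2^{D+1}|\Phi(w)|\qquad\text{for }|v|_\infty\le\varrho/2 .$$

By Cauchy's derivative estimate, $|\Phi(w+v)|\ge1/2$ for $|v|\le c\varrho$. For these $v$ we get $|F(w+v)|\ge\ell^{-C_3}M_0/8$.

For $\theta\in\mathfrak B$, the number of neurons that have moved farther than $c\varrho$ is at most

$$R^2/(c\varrho)^2\le C\ell^6m_*\le mp/4 .$$

Hence

$$\sum_jF(w_j)^2\ge\frac{mp}{256}\,\ell^{-2C_3}M_0^2 .$$

Lemma B.1 gives $|T(v)|\le\ell^CM_0\|v\|_{\mathcal A}$. Together these prove (6) once $C_0$ is large enough. ∎

### B.2. Proof of Lemma 3.5

Unmarked norms are those of $L^2(Q)$.

*Allen–Cahn.* Take $Y=L^6(Q)$. For $d\le3$, $X$ embeds continuously in $L^{10}(Q)$ and compactly in $L^2(Q)$, hence compactly in $Y$. The potential $3U^2-1$ is at least $-1$, so the energy estimate and Gronwall's inequality give injectivity.

The error satisfies

$$\mathcal PE+(V-1)E=r,\qquad V=E^2+3uE+3u^2\ge E^2/4 .$$

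Testing with $E$ gives $\|E\|\le C\|r\|$. Testing with $E^3$ gives $\|E^3\|\le4(\|r\|+\|E\|)$. Since $|VE|\le C(|E|+|E|^3)$, we obtain $\|E\|_X\le C\|\mathcal PE\|\le C\|r\|$.

*Burgers.* Take $Y=C(K)\cap L^2(0,T_0;H^1)$. The embedding of $X$ is compact by the Aubin–Lions and Arzelà–Ascoli theorems. Write $x=x_1$. If $\mathcal PZ+(UZ)_x=0$ with $U$ bounded, the energy estimate gives $Z=0$.

The error satisfies $\mathcal PE+EE_x+(uE)_x=r$. Testing with $E$ bounds $E$ in $L^\infty L^2\cap L^2H^1$ by $C\|r\|$. At each time, interpolation gives

$$\|EE_x\|_{L^2(\Gamma)}\le C\|E\|_{L^2(\Gamma)}^{5/4}\|E_{xx}\|_{L^2(\Gamma)}^{3/4}.$$

Thus $\|E\|_X\le C\|r\|+C\|r\|^{5/4}\|E\|_X^{3/4}$. Young's inequality yields $\|E\|_X\le C(\|r\|+\|r\|^5)$. ∎

### B.3. Proof of Theorem 3.6

Let $\lambda$ be the uniform probability measure on $Q$. We work on the events of Proposition 3.1 and of Lemma A.2 with $k=\lceil5N\rceil$. The latter is not needed if $\mu=\lambda$. Since $a(0)=0$, we have $L(\theta(0))\le C$.

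Let $\theta\in\mathfrak B$ satisfy $\varepsilon^2\le L(\theta)\le L(\theta(0))$. Put

$$E=U-u=\kappa(\phi-v_*),\qquad r=\mathcal PE+\Psi(U)-\Psi(u).$$

Lemma A.2 gives $\|r\|_\lambda\le3\|r\|_\mu\le C$. By Assumption 3.4(3), $\|E\|_X\le C\|r\|_\mu$. In particular, $E$ lies in a fixed closed ball $\mathcal K$ of $X$, which is compact in $Y$. Moreover,

$$\mathcal J_UE=r+q(E),\qquad q(E):=\Psi'(U)E-\Psi(U)+\Psi(u),\qquad\|q(E)\|_\lambda\le C\|r\|_\mu^2 .$$

We claim that some polynomial $\zeta$ from a fixed finite set satisfies

$$\|q(E)-\mathcal J_U(\kappa\zeta)\|_\lambda\le\|r\|_\mu/10 .\tag{15}$$

If $\|r\|_\mu$ is at most a small constant $r_0$, take $\zeta=0$.

For the other case, consider any $E'\in\mathcal K$. The operator $\mathcal J_{u+E'}$ is an injective compact perturbation of $\mathcal P$, so it maps $X$ onto $L^2(Q)$.

The products of $\kappa$ with polynomials are dense in $X$. Indeed, the products of $x_0^i$, $i\ge1$, with the Dirichlet sine eigenfunctions of $\Gamma$ span a dense subspace. Each of them is $\kappa$ times a smooth function, which polynomials approximate in $C^2(K)$.

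Hence some polynomial $\zeta$ satisfies $\|q(E')-\mathcal J_{u+E'}(\kappa\zeta)\|_\lambda<r_0/10$. For fixed $\zeta$, this condition on $E'$ is open in $Y$. Finitely many $\zeta$ therefore cover $\mathcal K$, which proves (15).

By Lemma A.2, the function in (15) has $\mu$-norm at most $\|r\|_\mu/4$. Put $T(v)=\langle r,\mathcal J_U(\kappa v)\rangle_\mu$. This is a test functional with $\|T\|\le m^C\|r\|_\mu$ and $T(\sigma_{w_j})=\partial L/\partial a_j$. It satisfies

$$T(\phi-v_*-\zeta)=\langle r,\,r+q(E)-\mathcal J_U(\kappa\zeta)\rangle_\mu\ge\tfrac34\|r\|_\mu^2=\tfrac32L .$$

The norms $\|v_*+\zeta\|_{\mathcal A}$ are bounded by a constant, so (6) gives

$$\tfrac32L\le\langle a,\nabla_aL\rangle+\beta|\nabla_aL|+C\varepsilon^{5/4}\|r\|_\mu .$$

The last term is at most $L/2$. This proves (7), and the proof of Theorem 3.3 applies unchanged.

Finally, at any point of $\mathfrak B$ with $L\le\varepsilon^2$, Lemma A.2 gives $\|r\|_\lambda\le3\varepsilon$. Assumption 3.4(3) then gives the error bound, both here and in Corollary 4.5. ∎

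## C. Technical Proofs for Section 4

### C.1. Proof of Theorem 4.1

Choose the exponent in $\eta\le m^{-C}$ so that $\eta L$, $\eta|\nabla L|$ and $\eta\|\nabla^2L\|$ are at most $1/m$ on $\mathfrak B$. A step that starts within distance $R-1$ of $\theta_0$ then stays in $\mathfrak B$, and

$$L_{t+1}\le L_t-\tfrac\eta2|\nabla L_t|^2.\tag{16}$$

Let $S_t=\sum_{i<t}\eta|\nabla L_i|$. Suppose inductively that $t<\tau$ and $S_t\le R-2$. Writing $a(i)$ for the output weights at step $i\le t$, (7) and (16) give

$$\tfrac12|a(i+1)|^2\le\tfrac12|a(i)|^2-\eta L_i+\beta\eta|\nabla L_i|+\eta(L_i-L_{i+1}).$$

Summing,

$$\sum_{i\le t}\eta L_i\le2\alpha^2+1/m+\beta S_{t+1}.\tag{17}$$

By (16) and $L_t>\varepsilon^2$,

$$\sum_{i\le t}\frac{\eta|\nabla L_i|^2}{L_i}\le2\sum_{i\le t}\frac{L_i-L_{i+1}}{L_i}\le2\Big(1+\log\frac{L_0}{L_t}\Big)\le5N .$$

The Cauchy–Schwarz inequality yields $S_{t+1}^2\le5N(2\alpha^2+1/m+\beta S_{t+1})$. Therefore

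$$S_{t+1}\le5\beta N+\alpha\sqrt{10N}+\sqrt{5N/m}\le R-2,$$

which closes the induction. The right side of (17) is then at most $9$, so $\tau\eta\varepsilon^2\le9$. ∎

### C.2. Proof of Lemma 4.2

Let $A_i(v)$ be the value of $\mathcal Dv$ or $\mathcal Bv$ at the sample $x_i$, according to its type. With $\operatorname{sinc}t=\sin t/t$, define the entire function

$$\psi_i(x)=\prod_{0<|x_j-x_i|<h}\Big(1-\frac{(x-x_i)\cdot(x-x_i)}{|x_j-x_i|^2}\Big)^3\ \prod_{l=1}^D\operatorname{sinc}^k\Big(\frac{2\sqrt D\,(x-x_i)_l}h\Big).$$

Then $\psi_i(x_i)=1$ and $\|\psi_i\|_{C^2(K)}\le(kh_0^{-k_0})^C$.

At the other samples within distance $h$, the function $\psi_i$ vanishes with its first two derivatives. At the remaining samples, one sinc factor has modulus at most $1/2$. There $\psi_i$ and its first two derivatives are at most $(kh_0^{-k_0})^C2^{-k}$.

By nondegeneracy, a bounded multiple of some monomial $(x-x_i)^\gamma$ with $|\gamma|\le2$ has $A_i$-value one. Let $P_i$ be the second-order Taylor polynomial at $x_i$ of this function divided by $\psi_i$. Its coefficients are at most $(kh_0^{-k_0})^C$. The function $v_i=P_i\psi_i$ satisfies

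$$A_i(v_i)=1,\qquad|A_j(v_i)|\le(kh_0^{-k_0})^C2^{-k}\quad(j\ne i).$$

We have $n\le Ch_0^{-D}$, and the norm of $H$ is within a factor $C\sqrt n$ of the maximum norm. So for $k=\lceil Ck_0\log(1/h_0)\rceil$, the function $v=\sum_ir_iv_i$ satisfies $\|Av-r\|\le\|r\|/2$.

Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$, we also have $\|v\|_{\mathcal A}\le e^{Ck/h}\|r\|$. By (10), this is at most $e^{N/2}\|r\|$. ∎

### C.3. Proof of Theorem 4.3

For $\theta\in\mathfrak B$, take $v$ from Lemma 4.2 for the current residual $r$. By (6),

$$\tfrac12\|r\|^2\le\langle r,Av\rangle\le\varepsilon^{-1/2}\|r\|\big(m_*^{-1/2}|\nabla_aL|+C\varepsilon^{3/2}\|r\|\big).$$

Hence $|\nabla L|^2\ge2\varepsilon L$ throughout $\mathfrak B$. Whenever (16) holds, it follows that $L_{t+1}\le(1-\eta\varepsilon)L_t$. If $L_t>0$, it also follows that

$$\eta|\nabla L_t|\le\frac{2(L_t-L_{t+1})}{\sqrt{2\varepsilon L_t}}\le\frac4{\sqrt{2\varepsilon}}\big(\sqrt{L_t}-\sqrt{L_{t+1}}\big).$$

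By Theorem 4.1, the path up to time $\tau$ has length at most $R-2$, and $\sqrt{L_\tau}\le\varepsilon$. By induction, all later steps together have length at most $2\sqrt{2\varepsilon}\le1$. Thus (16) holds for every $t$, and the iterates converge in $\mathfrak B$ to a zero of $L$. ∎

## D. Technical Proofs for Section 5

### D.1. Proof of Theorem 5.1

Let $\Sigma$ be the parabolic boundary. The maximum principle gives

$$\sup_K|\phi-u|\le\sup_\Sigma|\phi-u|+T_0\sup_K|\mathcal P(\phi-u)|.$$

We bound the right side by applying Lemma A.2, with $M=m^C$, on $K$ and on each face. With $k=\lceil5N\rceil$ and Theorem 4.1, this proves part 1.

For part 2, put $h=n_1^{-1/D}$ and $h_0=n^{-4}$. Two given samples are within distance $h_0$ with probability at most $Ch_0$. The expected number of samples within distance $h$ of a given sample is bounded. By Chernoff's bound and a union bound, $h_0$ and $k_0=C\log n$ are admissible with probability at least $1-Cn^{-2}$. Then (10) holds, and Theorem 4.3 gives a zero $\theta_\infty\in\mathfrak B$ of the loss.

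The sample sizes satisfy the hypothesis of Lemma A.2 with $k=\lfloor N^{1/(4D+8)}\rfloor$. All empirical residuals vanish at $\theta_\infty$, so

$$\sup_K|\phi-u|\le CN^{2D}m^C2^{-k}\le\exp(-n^c).$$

In each part, the failure probabilities sum to at most $1/N$. ∎

### D.2. Proof of Theorem 5.2

*Part 1.* Place a regular grid with $k=\lfloor cN\rfloor$ points per side, and spacing $h$ comparable to $1/k$, in the middle half of $Q_0$. The tensor Lagrange interpolant of any sign vector on this grid has $\mathcal A$-norm at most $e^{C_4k}$. Dividing by $e^{C_4k}$ gives $2^{k^D}$ targets in the unit ball of $\mathcal A$.

Their gradients are bounded on $K$. So each target keeps its sign, with modulus at least $\frac12e^{-C_4k}$, on disjoint cubes of side $c'e^{-C_4k}$ centered at the grid points.

Shift the whole grid by one vector chosen uniformly within such a cube. An approximant with $L^1$ error $\varepsilon$ has a wrong sign somewhere on the shifted grid with probability at most $C\varepsilon e^{(D+1)C_4k}$. This is at most $1/2$ when $c$ is small. Hence, for some shift, networks of width $m$ realize at least $2^{k^D-1}$ sign vectors.

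We count these vectors as in Bartlett and Williamson (1996). At the grid point $x_*+h\gamma$, with $\gamma\in\{0,\dots,k-1\}^D$,

$$\sigma_w=\frac{Z_0Z^\gamma-1}{Z_0Z^\gamma+1},\qquad Z_0=e^{2(\omega\cdot x_*+b)},\quad Z_l=e^{2h\omega_l}.$$

After clearing positive denominators, the network has the sign of a polynomial of degree at most $mDk+1$ in $q=m(D+2)$ variables. Either $q>k^D$, or the sign pattern bound gives

$$2^{k^D-1}\le(8ek^{D+1})^q.$$

In both cases $m\ge cN^D/\ell$.

*Part 2.* By Lemma 4.2, the subspace $A\mathcal A$ is all of the $n$-dimensional space $H$. The image of the unit ball of $\mathcal A$ therefore has an interior point. If $m(D+2)<n$, the range of the smooth map $\theta\mapsto A\phi(\cdot;\theta)$ has measure zero, so it cannot contain that image. ∎
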